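\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}

\newcommand{\X}{\mathsf{X}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\W}{\mathbin{\mathsf{W}}}
\newcommand{\ap}{\mathsf{AP}}
\newcommand{\eJ}{\mathrel{\mathcal{J}}}
\newcommand{\eR}{\mathrel{\mathcal{R}}}
\newcommand{\eL}{\mathrel{\mathcal{L}}}
\newcommand{\leJ}{\leq_{\mathcal{J}}}

\title{The Price of Finite Trace Techniques:\\ LTLf+ Can Force Exponentially Larger Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
LTLf+ describes infinite traces by Boolean combinations of prefix-quantified LTLf formulas, called leaves. A main reason to translate LTL into LTLf+ is that every leaf becomes a DFA, and DFAs can be minimized. We ask how small these automata can be when the translation is chosen optimally, and show that in the worst case passing through LTLf+ costs one exponential. There are LTL formulas over $n$ propositions that have deterministic B\"uchi automata with $2n+1$ states, while for every equivalent LTLf+ formula the product of the minimal DFAs has at least $2^n$ states. Keeping the DFAs apart does not remove the loss. A second family of LTL properties consists of conjunctions of $n+1$ safety DFAs with $O(n)$ states each, yet every equivalent LTLf+ formula, with any number of leaves, has a leaf that needs $2^n$ states. Conversely, take an LTL-definable property given by a nondeterministic B\"uchi automaton, or by a Boolean combination of prefix-quantified DFAs, with $n$ states in total. It has an LTLf+ formula whose product has $2^{O(n^6)}$ states. This determines the cost of making such automata deterministic and counter-free up to a polynomial in the exponent. We also give LTL formulas of length $O(n)$ for which every Boolean combination of prefix-quantified DFAs contains a DFA with at least $2^{2^n}$ states.
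\end{abstract}

\section{Introduction}\label{sec:intro}

Synthesis and planning for Linear Temporal Logic (LTL) usually start by building a deterministic automaton, and the size of that automaton governs much of the remaining work. On finite traces the situation is favorable. A formula of LTLf \citep{DV13} has a unique minimal deterministic finite automaton (DFA), and minimization finds it from any other DFA for the formula.

The logic LTLf+ \citep{ADRV25} carries this technology over to infinite traces. Its formulas are Boolean combinations of leaves, each of which quantifies an LTLf formula over the prefixes of the trace. One builds and minimizes a DFA for each leaf and then reasons on their product. \citet{WPDV26} gave a translation from LTL to LTLf+, showed that the resulting product remains doubly exponential, and proposed LTLf+ as an intermediate language that brings DFA minimization to all of LTL.

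Their bound compares two worst cases. It leaves open what happens to a specification that has a small automaton, which is the case where minimization should help most. A property has infinitely many LTLf+ formulas, with very different DFAs. Does one of them always come close to the smallest deterministic automaton? If the product is never built explicitly, as in compositional and symbolic methods \citep{BLTV20,HZPWDP25}, does one of them always come close to the smallest decomposition into DFAs?

\paragraph{Contribution.}
We answer both questions negatively, and we show that the loss is at most singly exponential. The lower bounds range over all equivalent LTLf+ formulas, so they apply to every possible translation. The examples use $O(n)$ propositions.

\begin{enumerate}
\item A conjunction of $n$ fairness conditions has a deterministic B\"uchi automaton with $2n+1$ states, but every LTLf+ formula for it has a product with at least $2^n$ states (Theorem~\ref{thm:product}).
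\item An LTL safety property is a conjunction of $n+1$ DFAs with $O(n)$ states each, but every LTLf+ formula for it has a \emph{single leaf} that needs $2^n$ states (Theorem~\ref{thm:leaf}).
\item An LTL formula of length $O(n)$ needs a DFA with $2^{2^n}$ states in every Boolean combination of prefix-quantified DFAs, whether or not the DFAs come from LTLf (Theorem~\ref{thm:double}).
\item Every LTL-definable property with an $n$-state nondeterministic B\"uchi automaton, or with a decomposition into DFAs with $n$ states in total, has an LTLf+ formula whose product has $2^{O(n^6)}$ states (Theorem~\ref{thm:upper}).
\end{enumerate}

The first two results have the same cause. A small automaton can check $n$ conditions one after another, in a cycle. The minimal DFA of an LTLf formula is counter-free, so it cannot move through such a cycle while the input merely repeats. The first and last results also answer a question of \citet{BLS22}. They recall that every $\omega$-automaton for an LTL-definable language can be made deterministic and counter-free, and leave the size of that translation open.

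\section{Preliminaries}\label{sec:prelim}

\paragraph{LTL, LTLf and LTLf+.}
Traces are words over $\Sigma=2^{\ap}$. We use LTL with the operators $\X,\U,\W,\F,\G$, and LTLf is its interpretation on non-empty finite traces. Let $K\subseteq\Sigma^+$. An infinite trace satisfies $\exists K$, $\forall K$, $\forall\exists K$ or $\exists\forall K$ if, respectively, some, all, infinitely many, or all but finitely many of its non-empty prefixes lie in $K$. An LTLf+ formula is a Boolean combination of such \emph{leaves}, with each $K$ given by an LTLf formula.

\paragraph{Counter-free automata.}
Deterministic automata are complete, and $q\cdot u$ is the state reached from $q$ on the word $u$. A deterministic automaton is \emph{counter-free} if
\[
q\cdot u^k=q \quad\text{implies}\quad q\cdot u=q
\]
for all states $q$, words $u$ and $k\geq1$. A \emph{Muller automaton} is a deterministic automaton on infinite traces whose verdict depends only on the set of transitions taken infinitely often. This includes deterministic B\"uchi, parity and Emerson-Lei automata.

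\begin{fact}[\citealp{Sch65,MP71,DV13}]\label{fact:cf}
For $K\subseteq\Sigma^+$ the following are equivalent: $K$ is LTLf-definable; $K$ is star-free; some counter-free DFA accepts $K$; the minimal DFA of $K$ is counter-free.
\end{fact}

\paragraph{Decompositions.}
We compare LTLf+ with the same formalism over arbitrary DFAs.

\begin{definition}[Decomposition]
A \emph{decomposition} is a Boolean combination of leaves in which each language $K$ is given by a DFA. Its \emph{width} is the largest number of states of these DFAs, and its \emph{total size} is the sum. We view an LTLf+ formula as the decomposition formed by the minimal DFAs of its leaves.
\end{definition}

The \emph{product} of a decomposition is built essentially as in \citet{ADRV25}. In an $\exists$-leaf, redirect every transition that enters an accepting state to a fresh absorbing state. In a $\forall$-leaf, do the same with the transitions that enter a rejecting state. Every leaf is now a B\"uchi condition or the negation of one. The product is the reachable part of the synchronous product of these automata.

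\begin{lemma}\label{lem:product}
The product of an LTLf+ formula is a counter-free Muller automaton for that formula.
\end{lemma}

\begin{proof}
The states visited infinitely often determine the truth of every leaf. The minimal DFAs are counter-free by Fact~\ref{fact:cf}. Redirection preserves this, since a cycle outside the absorbing state uses only original transitions. Counter-freeness passes to products componentwise.
\end{proof}

\section{Bounding the Product}\label{sec:product}

Let $\Gamma=2^{\{p_1,\dots,p_n\}}$, and write $x_i$ for the truth value of $p_i$ in a letter $x$. The formula
\[
\varphi_n=\bigwedge_{i=1}^{n}\G\F(p_i\leftrightarrow\X p_i)
\]
asks every proposition to repeat its value infinitely often. An automaton for it may miss many repetitions, so it can watch one proposition at a time. A counter-free automaton has to come to rest when it reads the same letter again and again. We show that its resting state must identify the whole letter.

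\begin{theorem}\label{thm:product}
The formula $\varphi_n$ has a deterministic B\"uchi automaton with $2n+1$ states. Every counter-free Muller automaton for $\varphi_n$ has at least $2^n$ states. In particular, so does the product of every equivalent LTLf+ formula.
\end{theorem}

\begin{proof}
The B\"uchi automaton has an initial and accepting state $\iota$, and states $(i,\beta)$ with $1\leq i\leq n$ and $\beta\in\{0,1\}$. On a letter $x$ it moves from $\iota$ to $(1,x_1)$. From $(i,\beta)$ it moves to $(i,x_i)$ if $x_i\neq\beta$. If $x_i=\beta$, it moves to $(i+1,x_{i+1})$ when $i<n$ and to $\iota$ when $i=n$. It thus leaves index $i$ exactly when $p_i$ repeats, and it visits $\iota$ infinitely often exactly when $\varphi_n$ holds.

Now take a counter-free Muller automaton for $\varphi_n$ with $k$ states and initial state $q_0$. For $x\in\Gamma$ let $q_x=q_0\cdot x^k$. This state lies on a cycle labelled by a power of $x$, so $q_x\cdot x=q_x$. Suppose that $q_x=q_y$ for some $x\neq y$. The runs on
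\[
x^k(xxyy)^\omega \qquad\text{and}\qquad x^k(xy)^\omega
\]
then take the same transitions infinitely often, namely the two self-loops at $q_x$. The first trace satisfies $\varphi_n$. The second does not, because a proposition on which $x$ and $y$ differ eventually never repeats. Hence the $2^n$ states $q_x$ are distinct. The last claim follows from Lemma~\ref{lem:product}.
\end{proof}

The gap does not depend on a large alphabet. With two propositions, spell each $x\in\Gamma$ as a separator followed by $n$ bits, and require a separator exactly every $n+1$ steps. The resulting property is LTL-definable. Adding the position within a block to the automaton above gives a deterministic B\"uchi automaton with $O(n^2)$ states. The lower bound $2^n$ holds by the same proof, with blocks in place of letters.

\section{Bounding the Leaves}\label{sec:leaves}

The formula $\varphi_n$ has $n$ leaves of constant size, so Theorem~\ref{thm:product} says nothing against methods that keep the leaves apart. Counting the states of the product cannot bound the width, since a decomposition may have arbitrarily many leaves. We need two traces with different truth values on which \emph{all} the leaves agree.

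\paragraph{Intuition.}
Suppose that every small automaton confuses some yes-instance of a problem with some no-instance. Different automata are fooled by different instances, so together they may still solve the problem. We therefore ask whether a long list consists of yes-instances only. One list can contain, for every automaton and every starting state, an instance that fools it. Each automaton then treats this list like some list with a no-instance. If the rest of the trace already shows everything that such lists can make the automaton do, inserting our list changes nothing that a prefix quantifier can observe.

\begin{definition}[Rounds and confusion]
Let $Y$ and $Z$ be disjoint non-empty sets of non-empty words that do not contain the letter $\$$. A \emph{round} is a word $v_1\cdots v_k\$$ with $k\geq1$ and all $v_j\in Y\cup Z$. It is \emph{clean} if all $v_j$ are in $Y$, and \emph{dirty} if some $v_j$ is in $Z$. A DFA \emph{confuses} $Y$ and $Z$ if for every state $q$ there are $y\in Y$ and $z\in Z$ with $q\cdot y=q\cdot z$.
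\end{definition}

In both applications below every round has a unique factorization of this form.

\begin{lemma}\label{lem:lift}
Suppose that every DFA of a decomposition confuses $Y$ and $Z$. Then there are a non-empty concatenation $g$ of dirty rounds and a clean round $b$ such that $g^\omega$ and $(gb)^\omega$ satisfy the same leaves.
\end{lemma}

\begin{proof}
Let $q_1,\dots,q_r$ be the states of the disjoint union of the DFAs. For $j=1,\dots,r$ in turn, choose $y_j\in Y$ and $z_j\in Z$ that lead from $q_j\cdot y_1\cdots y_{j-1}$ to a common state. Put $b=y_1\cdots y_r\$$, and let $b_j$ be the dirty round obtained by replacing $y_j$ with $z_j$. From $q_j$, the rounds $b$ and $b_j$ reach the same state just before $\$$, and so they end with the same transition.

Consider the graph on the states with an edge from $q$ to $q\cdot v$ for every dirty round $v$. For a bottom strongly connected component $C$ of this graph, let $E(C)$ be the set of DFA transitions taken while reading some dirty round from some state of $C$.

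Reading $b$ from a state $q_j\in C$ ends in $C$, since $q_j\cdot b=q_j\cdot b_j$. It also uses only transitions of $E(C)$. Its last transition is shared with $b_j$, and all its other transitions are shared with the dirty round $y_1\cdots y_rz_1\$$.

We build $g$ from the empty word. For each state $q$ in turn, append dirty rounds so that the run from $q$ reaches a bottom component $C$ and then takes every transition of $E(C)$. This is possible because $C$ is strongly connected, closed under dirty rounds, and $E(C)$ is finite. Later extensions keep that run in $C$ at the ends of rounds. In the end, $g$ leads from every state into a bottom component, and from every state of a bottom component $C$ it takes exactly the transitions of $E(C)$.

Fix one of the DFAs, and let $C$ be the component that $g$ reaches from its initial state. The runs on $g^\omega$ and $(gb)^\omega$ coincide on the first copy of $g$. Afterwards both use only transitions of $E(C)$, and both use each of them infinitely often. The two runs therefore agree on the transitions taken at least once and on those taken infinitely often. These two sets determine all four prefix quantifiers.
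\end{proof}

We apply the lemma to a finite version of the problem of Section~\ref{sec:product}. A cyclic scan can tell whether the recent letters were constant or alternating, provided that one of the two was the case. On other inputs its answer depends on the phase of the scan. We exclude those inputs with further small DFAs, which makes the conjunction LTL-definable.

\begin{definition}[The property $L_n$]
Let $n\geq2$, $\ell=n+1$ and $\ap=\{p_1,\dots,p_n,\#,\$\}$. A \emph{checkpoint} is a position $t$ at which $\#$ holds, and its \emph{window} consists of the positions $t-\ell,\dots,t-1$. A checkpoint is \emph{noisy} if some $p_i$ strictly alternates on its window. The property $L_n$ is the conjunction of the following safety conditions.
\begin{itemize}
\item[$(P_i)$] For $1\leq i\leq n$: every checkpoint $t$ satisfies $t\geq\ell$, and $p_i$ is constant or strictly alternating on its window.
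\item[$(P_0)$] Every position with $\$$ is strictly preceded by a noisy checkpoint that lies strictly after all earlier positions with $\$$.
\end{itemize}
\end{definition}

Inside words we write $\#$ and $\$$ for the letters $\{\#\}$ and $\{\$\}$.

\begin{theorem}\label{thm:leaf}
The property $L_n$ has an LTL formula of length $O(n^2)$ and a decomposition $\forall A_0\wedge\dots\wedge\forall A_n$ of width $O(n)$. Every LTLf+ formula for $L_n$ has width at least $2^n$.
\end{theorem}

\begin{proof}
\emph{The LTL formula.} Write $\G_{<k}\,\chi$ for $\chi\wedge\X(\chi\wedge\X(\cdots))$ with $k$ copies of $\chi$, and put
\[
\theta=(\neg\X^\ell\$)\W\Big(\X^\ell(\#\wedge\neg\$)\wedge\bigvee_i\neg(p_i\leftrightarrow\X p_i)\Big).
\]
Then $L_n$ is defined by
\[
\G_{<\ell}(\neg\#\wedge\neg\$)\;\wedge\;
\G\Big(\X^\ell\#\rightarrow\bigwedge_i\G_{<\ell-2}(p_i\leftrightarrow\X\X p_i)\Big)\;\wedge\;
\theta\;\wedge\;\G(\X^\ell\$\rightarrow\X\theta).
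\]
Indeed, a sequence of bits is constant or alternating exactly when it has period two, and in that case its first two bits tell which it is.

\emph{The decomposition.} For $i\geq1$, the DFA $A_i$ stores the last two values of $p_i$ and the length, capped at $\ell$, of the longest suffix on which $p_i$ has period two. It enters a rejecting sink if it reads a checkpoint while this length is below $\ell$. All its other states accept, so $\forall A_i$ is $(P_i)$.

The DFA $A_0$ runs a scan with states $(i,\beta,f)$, where $f\in\{\mathit{quiet},\mathit{noisy}\}$. The scan starts in an arbitrary state. On a letter $x$ it moves to
\[
\begin{cases}
(1,x_1,\mathit{noisy}) & \text{if } x_i\neq\beta,\\
(i+1,x_{i+1},f) & \text{if } x_i=\beta \text{ and } i<n,\\
(1,x_1,\mathit{quiet}) & \text{if } x_i=\beta \text{ and } i=n.
\end{cases}
\]
Within a window the scan makes $n$ comparisons between consecutive letters. If all propositions are constant there, all $n$ comparisons succeed. One of them has index $n$, so the scan ends with $f=\mathit{quiet}$. If some $p_j$ alternates, the comparisons cannot all succeed, since one of them would then have index $j$. After a failure the scan restarts at index $1$ and cannot get past index $j$ within the window, so it ends with $f=\mathit{noisy}$.

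On traces that satisfy $(P_1),\dots,(P_n)$, the scan therefore identifies the noisy checkpoints. With one more bit and a rejecting sink, $A_0$ checks $(P_0)$ on these traces. Every $A_i$ has $O(n)$ states.

\emph{The lower bound.} Let
\[
Y=\{u\,x^\ell\#: u\in\Gamma^*,\ x\in\Gamma\},\qquad
Z=\{u\,(xy)^\ell\#: u\in\Gamma^*,\ x,y\in\Gamma,\ x\neq y\}.
\]
Take a counter-free DFA with $k<2^n$ states and any state $q$. For each $x\in\Gamma$, the state $q\cdot x^k$ has a self-loop on $x$. Two letters $x\neq y$ give the same state, and hence
\[
q\cdot x^kx^\ell\#=q\cdot x^k(xy)^\ell\#.
\]
So the DFA confuses $Y$ and $Z$. By Fact~\ref{fact:cf} and Lemma~\ref{lem:lift}, an LTLf+ formula of width below $2^n$ has the same truth value on some $g^\omega$ and $(gb)^\omega$. Both traces satisfy $(P_1),\dots,(P_n)$, and a round contains a noisy checkpoint exactly when it is dirty. Thus $g^\omega\in L_n$ and $(gb)^\omega\notin L_n$, and the formula does not define $L_n$.
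\end{proof}

Lemma~\ref{lem:lift} also applies to DFAs with counters. \citet{WPDV26} translate a formula $\G\F\sigma$ with $\sigma$ co-safety into a single leaf, whose DFA may be doubly exponential. The next theorem shows that splitting this leaf cannot avoid the blow-up in general.

\begin{theorem}\label{thm:double}
For every $n\geq1$ there is a co-safety LTL formula $\sigma_n$ of length $O(n)$ over $n+2$ propositions such that every decomposition of $\G\F\sigma_n$ has width at least $2^{2^n}$.
\end{theorem}

\begin{proof}
Consider the words $u\,(x\cup\{\#\})$ with $u\in\Gamma^*$ and $x\in\Gamma$. Put such a word in $Y$ if $x$ occurs in $u$, and in $Z$ otherwise. Define
\begin{align*}
\mathit{same}&=\bigwedge_i\Big(\big(p_i\wedge(\neg\#\U(\#\wedge p_i))\big)\vee\big(\neg p_i\wedge(\neg\#\U(\#\wedge\neg p_i))\big)\Big),\\
\mathit{yes}&=\neg\#\U(\neg\#\wedge\mathit{same}),\\
\sigma_n&=\$\wedge\X\,\mathit{yes}\wedge\X\big((\neg\#\vee\X\$\vee\X\,\mathit{yes})\U\$\big).
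\end{align*}
At the start of a word of $Y\cup Z$, the formula $\mathit{yes}$ holds exactly when that word is in $Y$. On a sequence of rounds, $\sigma_n$ therefore holds exactly at the letters $\$$ that are followed by a clean round.

Take a DFA with fewer than $2^{2^n}$ states and any state $q$. For each subset of $\Gamma$, fix a word that lists its elements. Two of these words lead from $q$ to the same state. Choose $x$ occurring in only one of them and append $x\cup\{\#\}$ to both. This shows that the DFA confuses $Y$ and $Z$. By Lemma~\ref{lem:lift}, a decomposition of width below $2^{2^n}$ agrees on some $g^\omega$ and $(gb)^\omega$. Only the second trace satisfies $\G\F\sigma_n$.
\end{proof}

\section{Translating Automata to LTLf+}\label{sec:upper}

We now show that the loss is at most singly exponential. For a nondeterministic automaton or a decomposition, one could first build a single deterministic automaton and then remove its counters. Each step may cost an exponential, so we do both at once.

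\paragraph{Intuition.}
We pass the trace through a chain of small machines. Each machine cuts its input into blocks and hands a summary of every block to the next machine. Cutting after every second entry would create a counter, so cuts depend only on neighboring entries. We show that some machine in a polynomially long chain eventually stops cutting. Its input is then so uniform that its state determines whether the trace is accepted.

\paragraph{The syntactic monoid.}
A morphism $\mu$ from $\Sigma^+$ to a finite semigroup \emph{recognizes} $L\subseteq\Sigma^\omega$ if
\[
u_0u_1\cdots\in L\iff v_0v_1\cdots\in L
\]
whenever $\mu(u_i)=\mu(v_i)$ for all $i$. A finite semigroup is \emph{aperiodic} if $x^k=x^{k+1}$ for every element $x$ and all large $k$.

\begin{fact}[\citealp{Arn85,Per84}; see \citealp{PP04}]\label{fact:syn}
An LTL-definable language $L$ is recognized by its syntactic morphism $h$, which maps $\Sigma^+$ onto a finite aperiodic semigroup $S$. If $\mu$ also recognizes $L$, then $\mu(u)=\mu(v)$ implies $h(u)=h(v)$.
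\end{fact}

Fix such an $L$, and let $M$ be $S$ with a fresh identity $1$, the image of the empty word. An infinite sequence over $S$ is \emph{accepted} if it equals $h(u_0),h(u_1),\dots$ for some $u_0u_1\cdots\in L$. A leading entry $1$ is allowed and ignored. By Fact~\ref{fact:syn}, acceptance is unchanged by \emph{grouping}, that is, by replacing consecutive finite blocks with their products.

We write $x\leJ y$ if $x\in MyM$. We write $x\eJ y$, $x\eR y$ and $x\eL y$ if $MxM=MyM$, $xM=yM$ and $Mx=My$, respectively.

\begin{definition}[Level and height]
For idempotents $e$ and $f$, let $e>f$ if $ef=fe=f\neq e$. The \emph{level} $\lambda(x)$ is the largest $k$ for which there is a chain $e_1>\dots>e_k$ with $x\leJ e_k$. The \emph{height} $d$ of $M$ is the largest length of any such chain. A pair $(x,y)$ is \emph{smooth} if $x\eJ y\eJ xy$.
\end{definition}

Thus $1\leq\lambda(x)\leq d$, and $x\leJ y$ implies $\lambda(x)\geq\lambda(y)$. The next two lemmas collect standard algebra and a bound of \citet{Jec21}. Their proofs are in Appendix~\ref{app:upper}.

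\begin{lemma}\label{lem:size}
If $L$ has a nondeterministic B\"uchi automaton with $n$ states or a decomposition of total size $n$, then $\log|M|=O(n^2)$ and $d=O(n^2)$.
\end{lemma}

\begin{lemma}\label{lem:green}
The following hold.
\begin{enumerate}
\item[(i)] If $f$ is idempotent, $f\leJ x$ and $\lambda(f)\leq\lambda(x)$, then $f\eJ x$.
\item[(ii)] If all adjacent pairs of a sequence are smooth, then all products of one or more consecutive entries are $\mathcal J$-equivalent.
\item[(iii)] Let $s\in M$, and let $p,y_1,y_2,\dots$ be a sequence over $S$ in which all such products are $\mathcal J$-equivalent. Then $s$ and $p$ determine whether $s,p,y_1,y_2,\dots$ is accepted.
\end{enumerate}
\end{lemma}

\begin{definition}[Cutters]
A \emph{cutter} reads a sequence $x_0,x_1,\dots$ over $S$. It stores its last two inputs and a pair $(s,p)\in M^2$, initially $(1,1)$. If it places a cut before the next input $x$, it outputs $p$ and moves to $(sp,x)$. Otherwise it outputs nothing and moves to $(s,px)$. There is no cut before $x_0$. Fix a linear order $\preceq$ on $S$. We use two cutters.
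\begin{itemize}
\item The \emph{smoother} cuts before $x_{j+1}$ when $(x_j,x_{j+1})$ is not smooth.
\item The \emph{halver} cuts before $x_{j+1}$ when $j\geq1$ and $x_{j-1}\preceq x_j\succ x_{j+1}$.
\end{itemize}
In a \emph{chain} of cutters, each cutter reads the outputs of the previous one as they are produced.
\end{definition}

So $p$ is the product of the current block and $s$ is the product of all earlier blocks. A halver never cuts before $x_1$ and never cuts twice in a row, so each of its outputs is a product of at least two inputs. If a halver makes only finitely many cuts on an infinite input, that input is eventually constant. Indeed, the input cannot descend forever, and beyond the last cut a non-descending step is never followed by a descending one.

\begin{lemma}\label{lem:chain}
Every chain of cutters is a counter-free automaton over the alphabet $S$.
\end{lemma}

The proof, also in Appendix~\ref{app:upper}, is the only place where the construction uses aperiodicity. A \emph{stage} is a smoother followed by $t=\lceil\log_2(2|M|)\rceil$ halvers.

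\begin{lemma}\label{lem:progress}
If all inputs of a stage have level at least $k$, then all its outputs have level at least $k+1$.
\end{lemma}

\begin{proof}
The outputs of the smoother are products of its inputs, so they have level at least $k$. We claim that two consecutive outputs $y,y'$ of the smoother never form a smooth pair. Let $x$ be the last entry of the block of $y$, and $x'$ the first entry of the block of $y'$. Lemma~\ref{lem:green}(ii) gives $x\eJ y$ and $x'\eJ y'$. Moreover $yy'\leJ xx'\leJ x$. If $(y,y')$ were smooth, then $(x,x')$ would be smooth too, and there would be no cut between them.

An output of the stage is a product $z=y_1\cdots y_m$ of $m\geq2^t\geq2|M|$ consecutive outputs of the smoother. Two of the prefixes of lengths $0,2,\dots,2|M|$ have the same product $a$. Hence $a=av$, where $v$ is a product of at least two consecutive outputs. Call the first two $y$ and $y'$. Let $f$ be the idempotent power of $v$. Then $a=af$, so
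\[
z\leJ a\leJ f\leJ yy',\qquad yy'\leJ y,\qquad yy'\leJ y'.
\]
Suppose that $\lambda(z)\leq k$. Then $\lambda(f)\leq k$, while $y$, $y'$ and $yy'$ have level at least $k$. By Lemma~\ref{lem:green}(i), all three are $\mathcal J$-equivalent to $f$. So $(y,y')$ is smooth, which contradicts the claim.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $L$ be LTL-definable, and suppose that it has a nondeterministic B\"uchi automaton with $n$ states or a decomposition of total size $n$. Then $L$ has a counter-free Muller automaton with $2^{O(n^6)}$ states. It also has an LTLf+ formula whose product, width and total size are all $2^{O(n^6)}$.
\end{theorem}

\begin{proof}
Let $B$ be the automaton that, on a letter $a$, feeds $h(a)$ into a chain of $d$ stages. Its state also records the index of the last cutter that received an input in the latest step. This index is $0$ in the initial state and positive afterwards.

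The automaton $B$ is counter-free. If a state is fixed by $u^k$ with $u$ non-empty, then its chain component is fixed by $u$, by Lemma~\ref{lem:chain}. The recorded index is determined by that component and $u$, so it is the same after every copy of $u$. There are $d(t+1)$ cutters with at most $|M|^4$ states each. So $B$ has $2^{O(d\log^2|M|)}$ states, which is $2^{O(n^6)}$ by Lemma~\ref{lem:size}.

We show that the states visited infinitely often determine membership in $L$. By Lemma~\ref{lem:progress}, an output of the last stage would have level above $d$, so there is none. On a trace $w$, call the first cutter with finitely many outputs \emph{critical}. Its input is infinite and is a grouping of $h(w_0),h(w_1),\dots$, so that input is accepted exactly when $w\in L$. Its index is the largest one that is recorded infinitely often.

Let two traces visit the same states infinitely often. They have the same critical cutter. Pick one of these states, and let $(s,p)$ and $x$ be the pair and the last input that the critical cutter stores in it. Both runs visit this state arbitrarily late. If the cutter is a halver, both its inputs are eventually constant, and both can be grouped into $sp,x,x,\dots$. If it is a smoother, take a visit after its last cut. Both inputs can then be grouped into sequences $s,p,y_1,y_2,\dots$ that satisfy the hypothesis of Lemma~\ref{lem:green}(iii), by part (ii). In either case both traces are in $L$ or neither is.

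For each non-initial state $q$, Fact~\ref{fact:cf} gives an LTLf formula $\psi_q$ for the words that lead $B$ to $q$. The initial state never recurs, so $L$ is a Boolean combination of the leaves $\forall\exists\psi_q$. The state of the minimal DFA of each $\psi_q$ is a function of the state of $B$. Hence the product and the width are at most $|B|$, and the total size, counting each distinct leaf once, is at most $|B|^2$.
\end{proof}

For deterministic B\"uchi automata a direct argument comes within a logarithmic factor of the exponent in Theorem~\ref{thm:product}. It applies the idea of tight completion \citep{WPDV26} to the language rather than to a formula, and is given in Appendix~\ref{app:upper}.

\begin{proposition}\label{prop:dba}
An LTL-definable language with a deterministic B\"uchi automaton of $n$ states is defined by a single leaf $\forall\exists\psi$, where $\psi$ is an LTLf formula whose minimal DFA has at most $2(n+1)^n$ states.
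\end{proposition}

\section{Putting It All Together}\label{sec:together}

For an LTL-definable property $L$, let $\mathrm{prod}(L)$ be the least number of states in the product of an LTLf+ formula for $L$, and let $\mathrm{width}(L)$ be the least width of such a formula. These are the best results that any translation followed by DFA minimization can achieve.

\begin{theorem}\label{thm:main}
Let $L$ range over the LTL-definable properties, over all finite sets of propositions.
\begin{enumerate}
\item Among those with an $n$-state deterministic B\"uchi automaton, the largest value of $\mathrm{prod}(L)$ lies between $2^{\lfloor(n-1)/2\rfloor}$ and $2(n+1)^n$.
\item Among those with an $n$-state nondeterministic B\"uchi automaton or a decomposition of total size at most $n$, the largest value of $\mathrm{prod}(L)$ lies between $2^{\Omega(n)}$ and $2^{O(n^6)}$.
\item Among those with a decomposition of total size at most $n$, the largest value of $\mathrm{width}(L)$ lies between $2^{\Omega(\sqrt n)}$ and $2^{O(n^6)}$.
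\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds are Proposition~\ref{prop:dba} and Theorem~\ref{thm:upper}. The first two lower bounds follow from Theorem~\ref{thm:product}, since a deterministic B\"uchi automaton is both a nondeterministic one and a decomposition with one leaf. The third follows from Theorem~\ref{thm:leaf}, since $L_m$ has a decomposition of total size $O(m^2)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Passing through LTLf+ preserves the worst-case size of automata for LTL, but it does not preserve the size needed for a given specification. The loss can be exponential, for the product and for individual leaves, and it is at most singly exponential in the representations we considered. No choice of translation and no minimization of the leaves avoids it. On our examples, a tool can reach the small automata only by a step that introduces counters, such as checking fairness conditions in turn. Our arguments use only the languages of the leaves, so they apply equally to the pure-past logic PPLTL+ of \citet{ADRV25}.

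Several questions remain open. The exponents in Theorem~\ref{thm:main} do not match. Theorems~\ref{thm:product} and~\ref{thm:leaf} use different families, and we do not know whether a property with one small deterministic automaton can force an exponentially large leaf. Finally, all our bounds count states. They do not bound the length of the LTLf+ formulas or the size of symbolic representations.

\begin{thebibliography}{99}
\small

\bibitem[Aminof et~al.(2025)]{ADRV25}
B.~Aminof, G.~De~Giacomo, S.~Rubin, and M.~Y. Vardi.
LTLf+ and PPLTL+: Extending LTLf and PPLTL to infinite traces. In \emph{IJCAI}, 8447--8455, 2025.

\bibitem[Arnold(1985)]{Arn85}
A.~Arnold. A syntactic congruence for rational $\omega$-languages. \emph{Theor. Comput. Sci.}, 39:333--335, 1985.

\bibitem[Bansal et~al.(2020)]{BLTV20}
S.~Bansal, Y.~Li, L.~M. Tabajara, and M.~Y. Vardi.
Hybrid compositional reasoning for reactive synthesis from finite-horizon specifications. In \emph{AAAI}, 9766--9774, 2020.

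\bibitem[Bohn and L\"oding(2024)]{BL24}
L.~Bohn and C.~L\"oding. Constructing deterministic parity automata from positive and negative examples. \emph{TheoretiCS}, 3, 2024.

\bibitem[Boker et~al.(2022)]{BLS22}
U.~Boker, K.~Lehtinen, and S.~Sickert. On the translation of automata to linear temporal logic. In \emph{FoSSaCS}, 2022. arXiv:2201.10267.

\bibitem[Colcombet(2011)]{Col11}
T.~Colcombet. Green's relations and their use in automata theory. In \emph{LATA}, 2011.

\bibitem[Cole and Vishkin(1986)]{CV86}
R.~Cole and U.~Vishkin. Deterministic coin tossing with applications to optimal parallel list ranking. \emph{Inf. Control}, 70(1):32--53, 1986.

\bibitem[De~Giacomo and Vardi(2013)]{DV13}
G.~De~Giacomo and M.~Y. Vardi. Linear temporal logic and linear dynamic logic on finite traces. In \emph{IJCAI}, 854--860, 2013.

\bibitem[Esparza et~al.(2024)]{ERS24}
J.~Esparza, R.~Rubio, and S.~Sickert. Efficient normalization of linear temporal logic. \emph{J. ACM}, 71(2):16:1--16:42, 2024.

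\bibitem[Hausmann et~al.(2025)]{HZPWDP25}
D.~Hausmann, S.~Zhu, G.~Parretti, C.~Weinhuber, G.~De~Giacomo, and N.~Piterman.
Emerson-Lei and Manna-Pnueli games for LTLf+ and PPLTL+ synthesis. In \emph{KR}, 2025.

\bibitem[Jecker(2021)]{Jec21}
I.~Jecker. A Ramsey theorem for finite monoids. In \emph{STACS}, 2021.

\bibitem[Kuperberg and Skrzypczak(2015)]{KS15}
D.~Kuperberg and M.~Skrzypczak. On determinisation of good-for-games automata. In \emph{ICALP}, 2015.

\bibitem[Kupferman and Mosheiff(2015)]{KM15}
O.~Kupferman and J.~Mosheiff. Prime languages. \emph{Inf. Comput.}, 240:90--107, 2015.

\bibitem[Kupferman and Rosenberg(2010)]{KR10}
O.~Kupferman and A.~Rosenberg. The blowup in translating LTL to deterministic automata. In \emph{MoChArt}, 85--94, 2010.

\bibitem[Kupferman and Vardi(2005)]{KV05}
O.~Kupferman and M.~Y. Vardi. From linear time to branching time. \emph{ACM Trans. Comput. Log.}, 6(2):273--294, 2005.

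\bibitem[McNaughton and Papert(1971)]{MP71}
R.~McNaughton and S.~Papert. \emph{Counter-Free Automata}. MIT Press, 1971.

\bibitem[Perrin(1984)]{Per84}
D.~Perrin. Recent results on automata and infinite words. In \emph{MFCS}, 1984.

\bibitem[Perrin and Pin(2004)]{PP04}
D.~Perrin and J.-\'E. Pin. \emph{Infinite Words: Automata, Semigroups, Logic and Games}. Elsevier, 2004.

\bibitem[Sch\"utzenberger(1965)]{Sch65}
M.~P. Sch\"utzenberger. On finite monoids having only trivial subgroups. \emph{Inf. Control}, 8(2):190--194, 1965.

\bibitem[Simon(1990)]{Sim90}
I.~Simon. Factorization forests of finite height. \emph{Theor. Comput. Sci.}, 72(1):65--94, 1990.

\bibitem[Spenner(2026)]{Spe26}
D.~A. Spenner. DFAs with exponential width. arXiv:2612.05989, 2026.

\bibitem[Thomas(1981)]{Tho81}
W.~Thomas. A combinatorial approach to the theory of $\omega$-automata. \emph{Inf. Control}, 48(3):261--283, 1981.

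\bibitem[Weinhuber et~al.(2026)]{WPDV26}
C.~Weinhuber, M.~Prokop, G.~De~Giacomo, and M.~Y. Vardi.
Infinite trace objectives with finite trace techniques: Translating LTL to LTLf+. arXiv:2608.02454, 2026.

\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

\paragraph{Counter-free automata on infinite words.}
That every LTL-definable language has a deterministic counter-free automaton goes back to \citet{Tho81}. \citet{BLS22} translate such automata to LTL and raise the question of their size. For deterministic input, \citet[Section~1]{ERS24} attribute a singly exponential conversion to Maler and Pnueli. Applied after determinization, that gives a doubly exponential bound, which Theorem~\ref{thm:upper} lowers to a single exponential. We know of no earlier superpolynomial lower bound for deterministic input, or for counter-free decompositions against unrestricted ones.

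\paragraph{Decomposing automata.}
\citet{KV05} and \citet{KR10} prove doubly exponential lower bounds for a single deterministic automaton for an LTL formula. The membership problem in Theorem~\ref{thm:double} comes from that work. Such a bound gives no information on the width once exponentially many leaves are allowed, and the translation of \citet{WPDV26} does use exponentially many. \citet{KM15} study DFAs that are not intersections of smaller DFAs, and \citet{Spe26} bounds the number of factors in such intersections. That literature uses the word width for the number of factors rather than their size. Lemma~\ref{lem:lift} covers arbitrary Boolean combinations and all four prefix quantifiers.

\paragraph{Algebraic constructions.}
Smooth blocks are familiar from factorization forests \citep{Sim90}, and \citet{Col11} explains how Green's relations yield deterministic $\omega$-automata. Breaking symmetry by comparing neighbors is an idea from deterministic coin tossing \citep{CV86}. The polynomial bound on chains of idempotents is due to \citet{Jec21}. Proposition~\ref{prop:dba} orders safe paths by age, as in the study of good-for-games co-B\"uchi automata \citep{KS15}. Its language-based choice of accepting prefixes is close to the precise parity automata of \citet{BL24}.

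\section{Supplementary Material for Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:size}]
For a B\"uchi automaton, let $Q$ be its set of states and $F$ its accepting set. For a decomposition, add the absorbing states as in Section~\ref{sec:prelim}. Let $Q$ be the disjoint union of the resulting automata, and $F$ the union of the sets in their B\"uchi conditions. In both cases $|Q|\leq2n$.

For $u\in\Sigma^+$ define a Boolean matrix $\mu(u)$ on $Q\times\{0,1\}$. It relates $(q,\beta)$ to $(q',\beta')$ if there is a path from $q$ to $q'$ on $u$ such that $\beta'=1$ exactly when $\beta=1$ or the path enters $F$. This is a morphism. For each $q$, the sequence $\mu(u_0),\mu(u_1),\dots$ determines whether some run from $q$ on $u_0u_1\cdots$ visits $F$ infinitely often. So $\mu$ recognizes $L$, and $S$ is a quotient of $\mu(\Sigma^+)$ by Fact~\ref{fact:syn}. This gives $\log|M|=O(n^2)$.

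A chain $e_1>\dots>e_k$ in $S$ lifts to $\mu(\Sigma^+)$. Let $\hat e_1$ be the idempotent power of a preimage of $e_1$. Let $\hat e_{i+1}$ be the idempotent power of $\hat e_iy\hat e_i$, where $y$ is a preimage of $e_{i+1}$. Then $\hat e_{i+1}$ maps to $e_{i+1}$, and $\hat e_i>\hat e_{i+1}$.

\citet{Jec21} proves that the largest submonoid of the $m\times m$ Boolean matrices that is isomorphic to some $(\{1,\dots,k\},\max)$ has $(m^2+m+2)/2$ elements. A chain of idempotents together with the identity matrix is such a submonoid. Here $m\leq4n$, and the fresh identity of $M$ adds one to the length of a chain. Hence $d=O(n^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:green}]
We use the stability of finite monoids: $xy\eJ x$ implies $xy\eR x$, and $xy\eJ y$ implies $xy\eL y$ \citep{PP04}.

(i) Take a chain of length $\lambda(x)$ whose last element $e$ satisfies $x\leJ e$. Write $f=aeb$ and put $f'=ebfae$. Then $f'f'=f'$, $ef'=f'e=f'$ and $af'b=f$. In particular $f'\eJ f$. If $f'\neq e$, we can extend the chain by $f'$, which gives $\lambda(f)>\lambda(x)$. So $f'=e$, and $x\leJ e\eJ f\leJ x$.

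(ii) All entries are $\mathcal J$-equivalent. Suppose inductively that $x_i\cdots x_j\eJ x_j$. Stability gives $x_i\cdots x_j\eL x_j$. Multiplying on the right gives $x_i\cdots x_{j+1}\eL x_jx_{j+1}\eJ x_{j+1}$.

(iii) By Ramsey's theorem, $p,y_1,y_2,\dots$ can be grouped into $a,e,e,\dots$ with $e$ idempotent and $ae=a$. Since $a\eJ p\eJ e$ and $a\in pM$, stability gives $a\eR p$ and $a\eL e$. Write $e=ca$. After replacing $c$ by $ec$ we may assume that $c\in S$. Put $f=ac$. Then $fa=a$ and $ff=f$, so $f$ is an idempotent with $f\eR a\eR p$.

Both $s,a,e,e,\dots$ and $s,f,f,\dots$ are groupings of $s,a,c,a,c,\dots$. So the given sequence is accepted exactly when $s,f,f,\dots$ is. If $f'$ is another idempotent with $f'\eR p$, then $ff'=f'$ and $f'f=f$. Hence $s,f,f,\dots$ and $s,f',f',\dots$ are both groupings of $s,f,f',f,f',\dots$. The verdict therefore depends only on $s$ and $p$.
\end{proof}

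\begin{proof}[Proof of Lemma~\ref{lem:chain}]
First take one cutter and a state $c$ with $c\cdot u^k=c$, where $u$ is a non-empty sequence over $S$. Since $c\cdot u^i=c\cdot u^{i+2k}$, all the states $c\cdot u^i$ store the same last two inputs. The cuts therefore fall at the same places in every copy of $u$. Let $(s,p)$ be the pair stored in $c$.

If there is no cut, $c\cdot u^i$ stores $(s,pm^i)$, where $m$ is the product of $u$. If there is a cut, the second component after each copy is the product of the entries since the last cut, so it equals $p$. Every copy then produces the same outputs, with product $m'$ say, and $c\cdot u^i$ stores $(s(m')^i,p)$. In both cases aperiodicity makes the sequence $(c\cdot u^i)_i$ eventually constant. It is also periodic, so $c\cdot u=c$.

Now take a counter-free chain followed by one more cutter, and suppose that $(c,c')\cdot u^k=(c,c')$. Then $c\cdot u=c$, so the chain emits the same sequence $v$ on each copy of $u$. Hence $c'\cdot v^k=c'$, and therefore $c'\cdot v=c'$. The lemma follows by induction on the length of the chain.
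\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dba}]
Call a transition of the given automaton \emph{safe} if it lies on a cycle without accepting states. For $x\in\Sigma^*$, let $Q_x$ be the set of states from which the automaton accepts $x^{-1}L=\{w:xw\in L\}$. Say that $u$ is \emph{pending after $x$} if some state of $Q_x$ reads $u$ along safe transitions only. The empty word is always pending.

We claim that a non-empty word $u$ is pending after $x$ exactly when
\begin{equation}\label{eq:pending}
(xuy)^{-1}L=x^{-1}L\quad\text{and}\quad x(uy)^\omega\notin L\qquad\text{for some }y\in\Sigma^*.
\end{equation}
A path of safe transitions can be closed to a cycle without accepting states, and the closing path supplies $y$. Conversely, assume \eqref{eq:pending}. The run on $x(uy)^\omega$ is in $Q_x$ after each prefix $x(uy)^k$, and it eventually takes only safe transitions. This proves the claim.

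Condition \eqref{eq:pending} depends only on $h(x)$ and $h(u)$. Each set $h^{-1}(m)$ is star-free because $M$ is aperiodic. Hence
\[
K=\{xua: a\in\Sigma,\ u\text{ is pending after }x,\ ua\text{ is not pending after }x\}
\]
is a finite union of concatenations of star-free languages. By Fact~\ref{fact:cf} it is defined by an LTLf formula $\psi$.

Fix a trace $w$. Let $m_j$ be the least $i\leq j$ such that $w_i\cdots w_{j-1}$ is pending after $w_0\cdots w_{i-1}$. Parts of safe paths are safe, and $q\in Q_x$ implies $q\cdot a\in Q_{xa}$. So the admissible $i$ are exactly $m_j,\dots,j$, and the sequence $(m_j)_j$ is non-decreasing. It follows that $w_0\cdots w_j\in K$ exactly when $m_{j+1}>m_j$.

If $w\notin L$, its run is eventually safe, so $(m_j)_j$ is bounded. Conversely, suppose that $(m_j)_j$ is eventually equal to $i$. There are finitely many states, so one state of $Q_{w_0\cdots w_{i-1}}$ reads all of $w_iw_{i+1}\cdots$ safely. Then $w\notin L$. Thus $\forall\exists\psi$ defines $L$.

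It remains to give a DFA for $K$. For $q\in Q_{w_0\cdots w_{j-1}}$, let $a_j(q)$ be the least $i\leq j$ such that some state of $Q_{w_0\cdots w_{i-1}}$ reaches $q$ safely on $w_i\cdots w_{j-1}$. For all other states put $a_j(q)=\infty$. Then $m_j=\min_qa_j(q)$. For $q'\in Q_{w_0\cdots w_j}$, the value $a_{j+1}(q')$ is the minimum of $j+1$ and of the values $a_j(q)$ over the safe transitions from $q$ to $q'$ on $w_j$.

The DFA stores which values are finite and their relative order, including ties. There are at most $(n+1)^n$ possibilities. The states with finite values determine the current residual language, so this information can be updated from $w_j$ alone. Finally, $m_{j+1}>m_j$ exactly when no state of minimal value has a safe transition on $w_j$. One more bit records this event and marks the accepting states. The minimal DFA of $\psi$ is no larger than this DFA.
\end{proof}

\end{document}
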